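# WHAT IS GAINED BY SEPARATING POSITIVE AND NEGATIVE TERMS IN THE BAUM ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Baum-Eagon transformation [1] and its extension [2] are gradient steps controlled by one constant. Following [3,4], Kanevsky [5] gave the positive and the negative terms of the gradient separate step sizes and reported faster convergence in an experiment. We determine how large this gain can be when the two step sizes are independent.

Let κ be the condition number and ε the required reduction of the error. For weighted I-divergences, started in a fixed box around the minimum, the worst-case number of steps is $(4/\pi^2+o(1))\log\kappa\log(1/\varepsilon)$ as $\kappa\to\infty$, $\varepsilon\to0$. A predetermined sequence of step sizes attains this number, and no choice does better. With one step size, order $\sqrt\kappa\log(1/\varepsilon)$ is necessary.

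The logarithmic order extends to all smooth strongly convex functions that are separable in the given coordinates. Near a nondegenerate interior minimum it also extends to functions with non-negative mixed derivatives, such as negative log-likelihoods of mixture weights, if some diagonal scaling makes the Hessian well conditioned. In contrast, in sufficiently high dimension, arbitrarily weak quadratic couplings of both signs can force a number of steps that is a power of κ.

## 1. Introduction

We study the following question, which arises from Sections 4 and 5 of [5].

**Problem:** Let F be a function of positive variables $x_1,\dots,x_n$ that is to be minimized. At each step we multiply the positive terms $x_i\,\partial F/\partial x_i$ by one number and the negative terms by another, and subtract them from x. No information about individual coordinates is kept between steps. How many steps does the second number save?

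As in [5], n is large, so we look for bounds that do not depend on n. The constraint $\sum x_i=1$ is absorbed in F, by a Lagrange multiplier or by homogeneity (see Section 5). Logarithms are natural unless a base is shown.

## 2. Main Results

Write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. The Euclidean norm is denoted by $|\cdot|$.

**Split transformation:** For step sizes $a,b\ge0$ put $\sigma(y)=ay^+-by^-$. With $g=\nabla F(x)$, the split Baum transformation is

$$(1)\qquad T(x)_i=x_i-x_i\,\sigma(g_i),$$

and its Euclidean form is

$$(2)\qquad T(x)_i=x_i-\sigma(g_i).$$

The pair (a,b) may change from step to step.

For $a=b=1/C$, formula (1) is the transformation of [2,5] for −F, before normalization. Formula (11) of [5] is (1) for $F=I(x\|q)-\sum x_i$, with a and b tied so as to preserve $\sum x_i$. We let a and b be independent, as the two step sizes in formula (9) of [5] are.

Our first theorem concerns the weighted I-divergence

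$$(3)\qquad F(x)=\sum_{i=1}^n\lambda_i\Big(q_i\log\frac{q_i}{x_i}-q_i+x_i\Big),\qquad 1\le\lambda_i\le\kappa,$$

where q is a positive probability vector. Call $x^0$ *admissible* if $|x_i^0-q_i|<q_i$ for all i. For $L>1$ put

$$\omega(L)=\log\frac{\sqrt L+1}{\sqrt L-1},$$

so that $\omega(L)\sim2/\sqrt L$ for large L.

**Theorem 1:** Apply (1) to functions (3). Let o(1) refer to $\kappa\to\infty$ and $\varepsilon\to0$.

(a) There is a sequence of $t=(4/\pi^2+o(1))\log\kappa\log(1/\varepsilon)$ pairs (a,b), depending only on κ and ε, with the following property. For every n, every F of the form (3) and every admissible $x^0$, the iterates stay positive and $|x_i^t-q_i|\le\varepsilon|x_i^0-q_i|$ for all i.

(b) There are a function (3) and an admissible probability vector $x^0$ for which $|x^t-q|\le\varepsilon|x^0-q|$ requires
$$t\ge(4/\pi^2-o(1))\log\kappa\log(1/\varepsilon).$$
This holds even if the step sizes are chosen with full knowledge of F and $x^0$.

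(c) If $a=b$ at every step, statement (b) holds with the bound $t\ge\log(1/\varepsilon)/\omega(\kappa)$.

Part (c) is the classical Chebyshev bound (see [6]) and is included for comparison.

**Proof:** Let $e_i=x_i-q_i$. Since $x_ig_i=\lambda_ie_i$, one step multiplies $e_i$ by $1-a\lambda_i$ if $e_i>0$, and by $1-b\lambda_i$ if $e_i<0$.

For $u\ge0$ let $h(u)=\max(0,-\log|1-u|)$. This function vanishes for $u\ge2$, and

$$(4)\qquad\int_0^\infty h(u)\frac{du}{u}=\int_0^1\frac{-\log v}{1-v}\,dv+\int_0^1\frac{-\log v}{1+v}\,dv=\frac{\pi^2}{6}+\frac{\pi^2}{12}=\frac{\pi^2}{4}.$$

*Step 1 (Sweeps):* Let $\kappa\ge3$, $\alpha_0=1/(\kappa\log\kappa)$ and $J=\lceil\log_2(1/\alpha_0)\rceil$. Fix an integer $N\ge1$. For $p=0,\dots,N$, sweep p consists of the step sizes
$$\alpha=\alpha_02^{j+p/N},\qquad j=0,\dots,J,$$
in this order. For even p we take $(a,b)=(\alpha,0)$, and for odd p we take $(a,b)=(0,\alpha)$.

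Consider a coordinate whose error has the sign on which the sweep acts, and let $\lambda=\lambda_i$. The numbers $u=\alpha\lambda$ double at each step. The first is at most 2 and the last is at least 1. The error is multiplied by $1-u$ at each step, up to and including the first $u\ge1$, and this u is at most 2. After that the error is zero or has the other sign, so it stays fixed for the rest of the sweep. The steps that it misses have $h(u)=0$.

Thus the sweep multiplies $|e_i|$ by $\exp(-\sum_jh(\alpha\lambda))$. No step increases $|e_i|$, so the iterates stay positive.

*Step 2 (Total contraction):* After sweep 0 all errors are non-positive. Hence each later sweep acts on every nonzero error. Together, sweeps $1,\dots,N$ multiply $|e_i|$ by $e^{-S}$, where
$$S=\sum_{k\ge1}h(e^{v_0+k\delta}),\qquad\delta=\frac{\log2}{N},\qquad v_0=\log(\alpha_0\lambda)\le-\log\log\kappa.$$
The function $h(e^v)$ increases for $v<0$ and is non-increasing for $v>0$. Therefore
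$$\delta S\ge\int_{v_0}^\infty h(e^v)\,dv-\int_{-\delta}^{\delta}h(e^v)\,dv\ge\frac{\pi^2}{4}-o(1)$$
as $\kappa,N\to\infty$, uniformly in λ. So $N=(4\pi^{-2}\log2+o(1))\log(1/\varepsilon)$ suffices. The number of steps is $(N+1)(J+1)$, and $J+1=(1+o(1))\log_2\kappa$. This proves (a).

*Step 3 (A bound that ignores signs):* For arbitrary step sizes we have $|e_i^t|\ge M(\lambda_i)|e_i^0|$, where
$$M(\lambda)=\prod_{s<t}\min(|1-a_s\lambda|,|1-b_s\lambda|).$$
In each factor we may assume $a\ge b$. Then

$$(5)\qquad\log\min(|1-a\lambda|,|1-b\lambda|)\ge\log|1-b\lambda|-h(a\lambda).$$

This is clear if the minimum is $|1-b\lambda|$. Otherwise $b\lambda<1$. In that case the first term on the right is non-positive, and the left side equals $-h(a\lambda)$.

*Step 4 (A hard distribution of weights):* Let W have the arcsine distribution on $[1/L,1]$. We use the standard formula for its logarithmic potential [7]. The function $y\mapsto E\log|y-W|$ attains its minimum over the real line at every point of $[1/L,1]$, and at $y=0$ it exceeds this minimum by $\omega(L)$. Hence for all $c\ge0$,
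$$E\log|1-c/W|=E\log|c-W|-E\log W\ge-\omega(L).$$

Let κ be large and $L=\log^4\kappa$. Put $\lambda=V/W$, where $\log V$ is uniform on $[0,\log(\kappa/L)]$ and independent of W. Then $1\le\lambda\le\kappa$. Average the first term on the right of (5) over W, and the second over V, using (4). Each factor of M then has mean logarithm at least −R, where
$$R=\omega(L)+\frac{\pi^2}{4\log(\kappa/L)}=(1+o(1))\frac{\pi^2}{4\log\kappa}.$$
If $a=b$ throughout, take instead $L=\kappa$, $V=1$ and $R=\omega(\kappa)$. In both cases Jensen's inequality gives
$$E\,M(\lambda)^2\ge e^{-2tR}.$$

*Step 5 (One finite instance for all step sizes):* Let t be the largest integer less than $\log(1/\varepsilon)/R$. Shorter runs are covered by adding steps with $a=b=0$.

Divide each factor of M by $1+b$, where $b\le a$, and call the new product $\tilde M$. Each new factor is at most κ and is 2-Lipschitz on $[1,\kappa]$. Indeed, this is clear for $a\le2$, and for $a>2$ the minimum equals $|1-b\lambda|$.

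The mean logarithm of each new factor is at least $-R-\log3$. For $b\le2$ this follows from Step 4, and for $b>2$ the factor is at least 1/3.

So the functions $\tilde M^2$ have a common Lipschitz constant, and their means have a common positive lower bound. Rounding λ to a fine finite grid in $[1,\kappa]$ therefore changes $E\,M^2$ by a factor arbitrarily close to 1, uniformly in the step sizes. Since $e^{-2tR}>\varepsilon^2$, we obtain points $\lambda_j$ and probabilities $\mu_j$ such that
$$\sum_j\mu_jM(\lambda_j)^2>\varepsilon^2\qquad\text{for all step sizes under consideration.}$$

Take two coordinates of weight $\lambda_j$ for each j. Let q be uniform, and let the two starting errors be $\pm c\sqrt{\mu_j}$, with $c>0$ small. This proves (b) and (c). ∎

The order of growth in Theorem 1 does not depend on the special form (3).

**Theorem 2:** Let $F(x)=\sum F_i(x_i)$, with $F_i\in C^2$ and $F_i'(x_i^*)=0$. Assume one of the following.

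(i) We use (1), $x^*$ is positive, and $1\le x_i^*F_i''\le\kappa$ on $[x_i^*/2,3x_i^*/2]$. Each $x_i^0$ lies in the corresponding interval.

(ii) We use (2), and $1\le F_i''\le\kappa$ on the real line. The point $x^0$ is arbitrary.

Then for $0<\varepsilon<1$ a sequence of at most
$$8\log(36\kappa)\,\big(1+\lceil\log_2(1/\varepsilon)\rceil\big)$$
pairs (a,b), depending only on κ and ε, gives $|x_i^t-x_i^*|\le\varepsilon|x_i^0-x_i^*|$ for all i.

**Proof:** Fix a coordinate. Put $e=x_i/x_i^*-1$ in case (i), and $e=x_i-x_i^*$ in case (ii). A step has the form $e\mapsto e-w\,\sigma(g(e))$, where $g(0)=0$ and $1\le g'\le\kappa$. In case (ii) $w=1$. In case (i) $w=1+e\in[1/2,3/2]$, as long as $|e|$ does not exceed its starting value.

Define
$$\alpha_0=\frac1{3\kappa},\qquad\alpha_s=\frac16\sum_{u<s}\alpha_u=\frac{(7/6)^{s-1}}{18\kappa}\quad(s\ge1),$$
and stop at the first $\alpha_s\ge2$. There are at most $8\log(36\kappa)$ terms. Use them as the values of a, with $b=0$.

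A non-positive error does not move, so let $e_0>0$. The error decreases as long as it is positive. It is still positive after the first step, and it is non-positive after the last. Let $s\ge1$ be the first index with $e_{s+1}\le0$. Since g is increasing,
$$e_0\ge e_0-e_s\ge\tfrac12\,g(e_s)\sum_{u<s}\alpha_u=3\alpha_sg(e_s).$$
Hence $|e_{s+1}|\le\frac32\alpha_sg(e_s)\le e_0/2$, and the error stays fixed for the rest of the sweep.

The same argument applies to negative errors when the $\alpha_s$ are used as the values of b. Alternate the two kinds of sweep. No error ever exceeds its starting value in modulus, and every sweep after the first at least halves all errors. ∎

## 3. Comments

1. The closest earlier result is that of Altschuler and Parrilo [8]. With one random step size, gradient descent on separable strongly convex functions has the asymptotic rate corresponding to $O(\sqrt\kappa\log(1/\varepsilon))$ steps. This is optimal for one step size. Theorem 2(ii) replaces $\sqrt\kappa$ by $\log\kappa$, deterministically. It needs separability in the given coordinates, whereas [8] allows an unknown orthonormal basis.

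2. For general smooth strongly convex functions, predetermined single step sizes give the exponent $\log_{1+\sqrt2}2\approx0.79$ of κ [9]. This exponent is now known to be optimal for such schedules [10,11].

3. Our theorems describe the transformations (1) and (2), not the oracle complexity of separable problems. A method that stores data for each coordinate can use bisection or individual step sizes, as in [12,13]. Here the only memory is the sign of the error itself. It records that a coordinate has already received a step of its own scale, and it protects that coordinate from the longer steps that follow.

4. Geometric cycles of parameters, and counts of order $\log\kappa\log(1/\varepsilon)$, are familiar from the alternating direction method [14]. There they require the solution of linear systems at every step. The variable arcsine distribution in Step 4 is adapted from the usual potential-theoretic proof of (c); see also [8].

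5. Choosing the best pair (a,b) at every step, as proposed in Comment 5 of [5], may give no gain at all. Apply (2) to two copies of a positive definite quadratic form, started at z and −z. The value after one step is a symmetric convex function of (a,b), so $a=b$ is optimal. The method is then steepest descent, which needs order $\kappa\log(1/\varepsilon)$ steps in the worst case.

6. The sweeps above never increase any $|x_i-x_i^*|$, but we do not claim that they decrease F at every step. They also do not preserve $\sum x_i$ before the limit is reached. The lower bounds allow all pairs (a,b), and so they cover the sum-preserving choice as well.

## 4. Variations

We now let the variables interact. In this section we apply (2) to $Q(z)=\frac12z^THz$, where H is symmetric and positive definite. Section 5 shows that this is the local form of (1).

Some assumption is needed. For a tridiagonal H, a step of (2) extends the support of the iterate by at most one coordinate. So Nesterov's example [15] still forces order $\sqrt\kappa\log(1/\varepsilon)$ steps. We measure the interaction by a quantity used in diagonal preconditioning [16].

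**Scaled condition number:** Let $\kappa_*$ be the least number such that $D/\kappa_*\preceq H\preceq D$ for some positive diagonal matrix D.

Thus $\kappa_*=1$ in the separable case, and $\kappa_*$ never exceeds the condition number of H.

Suppose that all entries of H are non-negative. Then moving coordinates of one gradient sign shifts all partial derivatives in the same direction. Monotonicity of this kind is used in algorithms for positive linear programs [17]. Here it keeps protected coordinates protected.

**Theorem 3:** Let H have non-negative entries and condition number at most κ. Put
$$m=\lceil1+\tfrac32\log_2\kappa\rceil,\qquad k=\min(m,6\kappa_*).$$
Let a *cycle* consist of m steps with $b=0$, followed by m steps with $a=0$. In each step the remaining step size is chosen by exact line search. Then no step increases Q, and each cycle multiplies Q by at most
$$1-\frac1{4k\kappa_*}.$$
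In particular, $O(\kappa_*^2\log(2\kappa)\log(1/\varepsilon))$ steps reduce Q by the factor ε.

For bounded $\kappa_*$ this order is optimal. Indeed, for diagonal H the recursion is that of Theorem 1, and the proof of Theorem 1(b) applies to Q after the starting errors are rescaled.

**Proof:** Write $\|v\|_A^2=v^TAv$. In the first half of the cycle let $g_t=Hz^t$ and $p_t=g_t^+$. Step t subtracts $s_t=a_tp_t$, where $a_t=|p_t|^2/\|p_t\|_H^2$. If $p_t=0$, we put $s_t=0$. Let
$$\Delta=\sum_{t<m}s_t,\qquad G=\sum_{t<m}\|s_t\|_H^2=\sum_{t<m}s_t\cdot p_t=2\big(Q(z^0)-Q(z^m)\big).$$

*Step 1 (The positive terms decay):* Since $Hs_t\ge0$, we have $g_{t+1}\le g_t$ and $0\le p_{t+1}\le p_t$ in every coordinate. On the support of $p_{t+1}$ we have $Hs_t=p_t-p_{t+1}$. Hence, if $p_t\ne0$,
$$\|p_{t+1}\|_H^2\le p_{t+1}^THp_t=\frac1{a_t}\sum_ip_{t+1,i}(p_{t,i}-p_{t+1,i})\le\frac{|p_t|^2}{4a_t}=\frac14\|p_t\|_H^2.$$

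The diagonal entries of D lie between $\lambda_{\min}(H)$ and $\kappa\lambda_{\max}(H)$. Therefore
$$\|p_m\|_{D^{-1}}^2\le4^{-m}\kappa^3\|p_0\|_{D^{-1}}^2\le\tfrac14\|p_0\|_{D^{-1}}^2.$$
Also $0\le p_0-p_m\le H\Delta$ in every coordinate, and $HD^{-1}H\preceq H$. It follows that

$$(6)\qquad\|p_0\|_{D^{-1}}\le2\|H\Delta\|_{D^{-1}}\le2\|\Delta\|_H.$$

*Step 2 (The displacement is paid for by the decrease of Q):* The Cauchy-Schwarz inequality gives $\|\Delta\|_H^2\le mG$.

For a second bound, consider a coordinate j that moves. Let τ be the last $t<m$ with $p_{t,j}>0$, and write $\Delta_j=\Delta_j'+s_{\tau,j}$. For $t<\tau$,
$$p_{t,j}\ge p_{t,j}-p_{\tau,j}\ge H_{jj}\sum_{t\le u<\tau}s_{u,j}.$$
Consequently $\sum_ts_{t,j}p_{t,j}\ge\frac12H_{jj}(\Delta_j')^2$. Put $\Delta_j'=0$ for the coordinates that do not move. Summing over j gives $\|\Delta'\|_D^2\le2\kappa_*G$. Moreover,
$$\|\Delta-\Delta'\|_D^2\le\sum_t\|s_t\|_D^2\le\kappa_*G.$$
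So $\|\Delta\|_H^2\le\|\Delta\|_D^2\le(1+\sqrt2)^2\kappa_*G\le6\kappa_*G$. Together with (6), the two bounds give
$$\|g_0^+\|_{D^{-1}}^2\le4kG.$$

*Step 3 (Both signs):* By symmetry, $\|g_m^-\|_{D^{-1}}^2\le4kG'$, where $G'=2(Q(z^m)-Q(z^{2m}))$. Since $g_m\le g_0$, we have $g_0^-\le g_m^-$. Hence
$$Q(z^0)=\tfrac12\|g_0\|_{H^{-1}}^2\le\tfrac{\kappa_*}2\|g_0\|_{D^{-1}}^2\le4k\kappa_*\big(Q(z^0)-Q(z^{2m})\big).\qquad∎$$

The sign condition cannot be dropped, however close $\kappa_*$ is to 1.

**Theorem 4:** Let $0<\eta\le1/10$. There is $\gamma\ge c/\log(1/\eta)$, with $c>0$ an absolute constant, such that the following holds. For every $\kappa\ge2^{1+1/\gamma}$ and every t there are H and $z^0\ne0$ such that:

- H has condition number at most κ, and $\kappa_*\le(1+3\eta)/(1-3\eta)$;
- for every choice of the step sizes,

$$(7)\qquad Q(z^t)\ge\frac23\exp\Big(-\frac{6t}{\gamma\kappa^\gamma}\Big)Q(z^0).$$

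The dimension of H is exponential in t. Reversing the signs of some coordinates makes all entries of H non-negative.

Thus the same problem needs order $\kappa^\gamma$ steps in one system of coordinates and, by Theorem 3, $O(\log\kappa)$ steps after a reflection.

**Proof:** We first construct a well conditioned block in which no coordinates can be protected, because errors of both signs are always present. Then we combine copies of this block at all scales.

*Step 1 (The block):* Take the infinite rooted binary tree. A vertex v has depth $|v|$ and children $v+$ and $v-$. For a finitely supported vector z, put $y_{v\pm}=\pm z_v$, and put $y=0$ at the root. Define
$$(Cz)_v=z_v+\eta y_v+\eta(z_{v+}-z_{v-}).$$
The matrix C is symmetric, and $\|C-I\|\le3\eta$. We start from the indicator of the root. The first t iterates are supported at depth at most t, so the tree may be cut at that depth.

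For $\rho\ge0$ put
$$\|z\|_\rho=\max_ve^{\rho|v|}|z_v|,\qquad A=\eta e^\rho.$$
Consider one step $z'=z-\sigma(Cz)$, and let $u=\max(a,b)$. Directly from the definition of C,

$$(8)\qquad\|z'\|_\rho\le\big(1+u(A+2)\big)\|z\|_\rho.$$

*Step 2 (Long steps increase the error):* Let $u>1/4$ and $A\ge10$. Choose a vertex v that attains $\|z\|_\rho$. At one of its children, y has the sign to which σ applies the step size u. At this child Cz has the same sign, and its weighted modulus is at least $(A-2)\|z\|_\rho$. Hence

$$(9)\qquad\|z'\|_\rho\ge\big(u(A-2)-1\big)\|z\|_\rho\ge4u\|z\|_\rho.$$

*Step 3 (Short steps cancel the error at only one value of ρ):* Let $u\le1/4$. By the intermediate value theorem there is $\theta\in[1,2]$ with
$$\theta=1+\eta(r_++r_-),\qquad r_+=\frac{a\eta}{1-a\theta},\qquad r_-=\frac{b\eta}{1-b\theta}.$$
Put $r=\max(r_+,r_-)\le2u\eta$ and $\varphi(y)=r_+y^+-r_-y^-$. Then
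$$\sigma(\theta\varphi(y)+\eta y)=\varphi(y),\qquad\varphi(y)-\varphi(-y)=(r_++r_-)y.$$

Let $w_v=z_v-\varphi(y_v)$. The second identity gives
$$(Cz)_v=\big[\theta\varphi(y_v)+\eta y_v\big]+\theta w_v+\eta(w_{v+}-w_{v-}).$$
The function σ is u-Lipschitz, so the first identity gives $\|z'-w\|_\rho\le3u\|w\|_\rho$. The vector $(\varphi(y_v))_v$ has norm exactly $re^\rho\|z\|_\rho$, because both $z_v$ and $-z_v$ occur among the values of y. By the triangle inequality,

$$(10)\qquad\|z'\|_\rho\ge(1-3u)\,|1-re^\rho|\,\|z\|_\rho.$$

*Step 4 (Removing the weights):* Let $\rho_0=\log(10/\eta)$, and average over $\rho\in[\rho_0,\rho_0+1]$. On this interval $A\ge10$, and in (10) we have $re^\rho\le55u$.

If $u\le1/110$, then $\log|1-re^\rho|\ge-110u$. If $1/110<u\le1/4$, then by (4) the average of this logarithm is at least $-\pi^2/4\ge-272u$. Also $\log(1-3u)\ge-6u$ for $u\le1/4$. So (9) and (10) show that every step changes the average of $\log\|z\|_\rho$ by at least
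$$(\log u)^+-280\min(u,1).$$
In particular, the iterates never vanish.

For the whole run put
$$f(\rho)=\log\|z^t\|_\rho,\qquad U=\sum_{s<t}(\log u_s)^+,\qquad S=\sum_{s<t}\min(u_s,1).$$
Some $\rho\in[\rho_0,\rho_0+1]$ satisfies $f(\rho)\ge U-280S$. At $\rho+1$ we have $A<74$, so (8) gives $f(\rho+1)\le U+76S$. The function f is a maximum of affine functions and hence is convex. Therefore
$$f(0)\ge(1+\rho)f(\rho)-\rho f(\rho+1)\ge U-KS,\qquad K=356(\rho_0+2).$$
In other words,

$$(11)\qquad\max_v|z_v^t|\ge\exp\sum_{s<t}\psi(u_s),\qquad\psi(u)=(\log u)^+-K\min(u,1).$$

*Step 5 (Combining the scales):* Let
$$\ell=\lceil12K\rceil,\qquad\gamma=1/\ell,\qquad\beta=2^{-\gamma},\qquad N=\lfloor\log_2\kappa\rfloor-1\ge\ell.$$
Let H be the direct sum of the blocks $2^jC$ for $0\le j\le N$. It has the stated condition numbers. Its graph is a forest, so the signs of its off-diagonal entries can be removed by reflecting coordinates.

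Start block j at a multiple of its root. Choose the multiples so that block j carries a fraction $\pi_j$ of $Q(z^0)$ proportional to $\beta^j$. By (11) and Jensen's inequality,

$$(12)\qquad\frac{Q(z^t)}{Q(z^0)}\ge(1-3\eta)\exp\Big(2\sum_{s<t}\sum_{j=0}^N\pi_j\,\psi(2^ju_s)\Big).$$

Fix $u>0$, and let $i\ge0$ be the least integer with $2^iu\ge1$. Then
$$\psi(2^ju)\ge-K2^{j-i+1}\quad(j<i),\qquad\psi(2^ju)\ge(j-i)\log2-K\quad(j\ge i).$$
Since $\beta\ge3/4$, summation gives
$$\sum_{j=0}^N(1-\beta)\beta^j\psi(2^ju)\ge\beta^i\Big(\log2\sum_{0\le d\le N-i}(1-\beta)\beta^dd-2K\Big).$$

If $N-i\ge2\ell$, the inner sum is at least $\ell(\beta^\ell-\beta^{2\ell})=\ell/4$, and the right side is non-negative. Otherwise the right side is at least $-2K\beta^i\ge-8K\beta^N$.

Finally, $1-\beta^{N+1}\ge1/2$ and $\beta^N\le2\kappa^{-\gamma}$. Hence
$$\sum_j\pi_j\psi(2^ju)\ge-32K\kappa^{-\gamma}$$
for every $u\ge0$, the case $u=0$ being trivial. Since $64K\le6/\gamma$ and $1-3\eta\ge2/3$, inequality (12) gives (7). ∎

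**Remarks:** We have not determined the best exponent in Theorem 4, and the one obtained is very small. We also do not know the optimal dependence on $\kappa_*$ in Theorem 3.

## 5. Application to Maximum Likelihood and Minimum Information Discrimination

We now return to the Baum transformation (1). Let F be $C^2$ near a positive point $x^*$ with $\nabla F(x^*)=0$. Put
$$X=\mathrm{diag}(x^*),\qquad H=X^{1/2}\,\nabla^2F(x^*)\,X^{1/2},$$
and assume that H is positive definite. Let κ, $\kappa_*$, m and k refer to this matrix.

**Iterative scheme:**

0) Start near $x^*$.
1) Apply (1) m times with $b=0$. Each time, take for a the first minimum of F along the ray.
2) Do the same with the roles of a and b exchanged.
3) Return to 1).

**Theorem 5:** Let all mixed second derivatives of F at $x^*$ be non-negative. Then there is a neighborhood of $x^*$, depending on F, in which the scheme keeps x positive and never increases F. In this neighborhood each cycle of 2m steps multiplies $F(x)-F(x^*)$ by at most $1-1/(5k\kappa_*)$.

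**Proof:** Take for the neighborhood the component at $x^*$ of a small sublevel set of F. It consists of positive points, F is strictly convex on it, and the line searches do not leave it.

Put $z=X^{-1/2}(x-x^*)$. Then
$$F(x)-F(x^*)=Q(z)+o(|z|^2),\qquad X^{1/2}g=Hz+o(|z|).$$
In these coordinates a step with $b=0$ subtracts ap, where
$$p_i=x_ig_i^+/\sqrt{x_i^*}=(Hz)_i^++o(|z|).$$
If $p\ne0$, the condition for a minimum along the ray gives $a=(1+o(1))|p|^2/\|p\|_H^2$.

The map $p\mapsto p\,|p|^2/\|p\|_H^2$, extended by 0 at 0, is continuous and positively homogeneous. So the step differs by $o(|z|)$ from the corresponding step of Theorem 3. The same is true for steps with $a=0$, and hence for a composition of 2m steps. Theorem 3 now gives the result on a sufficiently small sublevel set. ∎

In the same coordinates, (1) equals $z-\sigma(Hz)+o(|z|)$, uniformly for bounded step sizes. So Theorem 4 also carries over to (1). Take $F(x)=Q(x-\mathbf1)$ and fix a bound B. If the starting point is $\mathbf1+\delta z^0$ with $\delta>0$ small enough, then (7) holds with 1/2 in place of 2/3, for all step sizes in $[0,B]$.

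**Mixture weights:** Let $P(x)=\prod_{j=1}^d\big(\sum_ic_{ji}x_i\big)$, with $c_{ji}\ge0$, be the likelihood of d observations. Suppose that it has a nondegenerate interior maximum $x^*$ on the simplex. Put
$$F(x)=\sum_ix_i-\frac1d\log P(x).$$
Then $x^*$ minimizes F, and dividing x by $\sum x_i$ does not increase F. For $a=b=1$, formula (1) is exactly the Baum-Eagon transformation.

The matrix H has non-negative entries, and the positive vector $(\sqrt{x_i^*})$ is an eigenvector with eigenvalue 1. Hence $\lambda_{\max}(H)=1$, and the local convergence factor of the Baum-Eagon iteration is $1-1/\kappa$. It needs order κ steps per digit of accuracy. By Theorem 5, the split scheme locally needs $O(\kappa_*^2\log(2\kappa))$ steps per digit.

If $\nabla^2F(x^*)$ has condition number $c_0$, then
$$\kappa_*\le c_0,\qquad\kappa\ge\frac{\max_ix_i^*}{c_0\min_ix_i^*}.$$
So for bounded $c_0$, the cost of rare components drops from at least linear to logarithmic in the ratio of the weights.

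**Remarks:** The discrimination models suggested in [5] constrain $\sum(x_i-\tilde q_i)^2$ over a subset of the indices. Given their Lagrange multipliers, one has to minimize
$$I(x\|q)+\sum_ic_i(x_i-\tilde q_i)^2-\theta\sum_ix_i,\qquad c_i\ge0.$$
Suppose that the minimizer is a probability vector. After multiplication by 3/2, this function satisfies Theorem 2(i) with $\kappa=3+3\max c_i$. From a starting point in the box of that theorem, the number of steps is therefore logarithmic in the penalty weights.

The unpenalized divergence used in the experiments of [5] has $\kappa=1$ at its minimum. The gain proved here appears only on ill conditioned problems.

## 6. Summary

We determined how much independent step sizes for positive and negative gradient terms can speed up the Baum transformation. For separable problems, under the assumptions of Theorems 1 and 2, they replace $\sqrt\kappa$ by $\log\kappa$. This order is optimal, and for weighted I-divergences the sharp constant is $4/\pi^2$.

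Locally, the logarithmic order survives interactions with non-negative mixed derivatives, provided the scaled condition number is bounded. In high dimension it can be destroyed by arbitrarily weak interactions of both signs.
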